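\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\pasep}[1]{P_{\mathrm{ASEP}}^{#1}}
\newcommand{\ATSP}{\mathrm{ATSP}}
\newcommand{\CG}{\mathrm{CG}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{On the Integrality Gap of Stronger Formulations of the Asymmetric Traveling Salesman Problem: Lifted and Symmetric Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how far cutting planes can lower the integrality gap of the subtour relaxation of the Asymmetric Traveling Salesman Problem (ATSP), for costs that satisfy the triangle inequality. We add to the relaxation on $n$ nodes all the inequalities lifted from $n-m$ nodes, that is, those that hold for every closed walk through some set of $n-m$ nodes. For $1\le m<n/2$, we prove that the resulting gap lies between $3/2-4/m$ and $3/2+5\sqrt{m/n}$. It therefore tends to exactly $3/2$ when $m\to\infty$ and $m=o(n)$. For $n\equiv2\pmod 6$, a gap of at least $3/2-3q^r/m$ remains after we also add all symmetric inequalities and $r$ rounds of mod-$q$ cuts. Furthermore, the symmetric inequalities alone, which include the comb inequalities, leave the known asymptotic lower bound of $2$ intact.
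\end{abstract}

\section{Introduction}

Exact methods based on integer linear programming seldom stop at the first linear relaxation of a problem. They strengthen it with valid inequalities, many of which are found on small instances and then lifted to large ones. The worst-case quality of the result is measured by its \emph{integrality gap}, the largest ratio between the integer optimum and the linear bound. For the Asymmetric Traveling Salesman Problem (ATSP), the literature gives the following picture.

\begin{itemize}
\item The subtour relaxation has been studied closely. Its gap is bounded by a constant \cite{STV,TV} and is at least $2$ \cite{BE,CGK}. For small numbers of nodes, exact values and lower bounds have been computed in \cite{EM,SBG,VBGGM}.

\item Less is known about stronger relaxations. Watson \cite{Watson} proved a gap of at least $3/2$ after one round of lift-and-project, for the variant in which flow conservation replaces the degree equations. Cheriyan et al.\ \cite{CGGS} proved a gap of at least $1+\frac{1-\varepsilon}{2t+3}$ at level $t$ of the Sherali--Adams hierarchy of the standard formulation. Solvers rely on other cuts, such as combs \cite{Chvatal,FT}, lifted inequalities \cite{BF,NR}, local cuts \cite{ABCC}, and mod-$q$ cuts \cite{CFL}. Goemans \cite{Goemans} compared the worst-case strength of several classes of inequalities for the symmetric problem. We are not aware of gap bounds for these four families that exploit asymmetric costs.
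\end{itemize}

Vercesi et al.\ \cite{VBGGM} end their study of small instances by asking what happens to the gap when inequalities such as combs are added. We answer this question from below for combs. We then determine what can be gained from the inequalities of smaller instances, even when those instances have almost all of the nodes.

\paragraph{The problem}
Let $V$ be a set of $n$ nodes and let $A$ be the set of ordered pairs of distinct nodes. A \emph{tour} is a directed Hamiltonian cycle. A cost vector $\bm c\in\mathbb R^A_+$ is a \emph{pseudo-quasi metric} (pq-metric) if $c_{ij}\le c_{ik}+c_{kj}$ for all distinct $i,j,k$. We write $\ATSP(\bm c)$ for the least cost of a tour, and $\delta(S)$ for the set of arcs leaving $S\subset V$. The polytope $\pasep n$ of the Asymmetric Subtour Elimination Problem \cite{DFJ} consists of the vectors $\bm x\in\mathbb R^A_+$ with
\begin{align}
\sum_{j\neq i}x_{ij}=\sum_{j\ne i}x_{ji}&=1 &&\forall i\in V,\label{eq:degree}\\
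\bm x(\delta(S))&\ge 1 &&\forall\, \emptyset\neq S\subsetneq V.\label{eq:sec}
\end{align}
For a set $Q\subseteq\pasep n$ that contains all tours, the integrality gap $\alpha(Q)$ is the least $\rho$ such that
\[
\ATSP(\bm c)\le\rho\,\bm c^T\bm x\qquad\text{for every pq-metric }\bm c\text{ and every }\bm x\in Q.
\]
We call an inequality \emph{$k$-lifted} if it holds for all closed walks through some set of at most $k$ nodes. Adding all of them to $\pasep n$ gives a relaxation $P^{n,k}$, whose gap we denote by $\alpha_{n,k}$. This gap is non-increasing in $k$, and $\alpha_{n,n}=1$.

\paragraph{Main contributions.}
We prove three results. First, the gap stays close to $3/2$ or above until $k$ is almost $n$:
\[
\alpha_{n,n-m}\ge\frac32-\frac4m\qquad(1\le m\le n-2).
\]
For $n\equiv2\pmod6$, one explicit instance keeps a gap of at least $3/2-3q^r/m$ when all symmetric inequalities and $r$ rounds of mod-$q$ cuts are added as well (Theorems~\ref{thm:all} and~\ref{thm:lower}).

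Second, the constant $3/2$ is exact when $m\to\infty$ and $m=o(n)$, because
\[
\alpha_{n,n-m}\le\frac32+5\sqrt{\frac mn}\qquad(1\le m<n/2).
\]
This follows from a property of all pq-metrics: one can delete $m$ nodes so that the optimal value drops by at most this factor (Theorem~\ref{thm:delete}).

Third, if only the symmetric inequalities are added, the supremum of the gap over $n$ is still at least $2$ (Theorem~\ref{thm:two}). Here the instances are a version of those in \cite{BE,CGK}, and our contribution is to show that no symmetric inequality cuts off their fractional solution.

Section~\ref{sec:background} defines the three families of cuts. Section~\ref{sec:lower} presents the instance and the lower bounds, and Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:two} treats the symmetric inequalities on their own. Section~\ref{sec:final} lists the questions that remain.

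\section{Background material}\label{sec:background}

We identify a directed closed walk with the vector in $\mathbb Z^A_+$ that counts its traversals of each arc. By Euler's theorem, every non-negative integer circulation with connected support is a closed walk. For $W\subseteq V$ with $|W|\ge2$, let $\ATSP(\bm c,W)$ be the least cost of a tour of $W$. If $\bm c$ is a pq-metric, skipping nodes never increases the cost. Hence every closed walk that visits all of $W$ costs at least $\ATSP(\bm c,W)$.

\begin{definition}[Lifted inequalities]\label{def:lifted}
Let $2\le k\le n$. The inequality $\bm a^T\bm x\ge b$ is \textbf{$k$-lifted} if there is a set $W$ of at most $k$ nodes, the \emph{terminals}, such that every closed walk visiting all of $W$ satisfies it. The set $P^{n,k}$ consists of the points of $\pasep n$ that satisfy all $k$-lifted inequalities.
\end{definition}

The constraints \eqref{eq:sec} are $2$-lifted. More generally, shrink the parts of a partition of $V$ into $k$ nodes, and take any inequality that is valid for the spanning closed walks of the shrunk digraph. It is $k$-lifted, with one terminal in each part. These are the directed analogues of the local cuts of Applegate et al.\ \cite{ABCC}. For the symmetric problem, the separation of node-lifted classes is studied by Carr \cite{Carr}.

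The next lemma explains the name. The relaxation $P^{n,k}$ is obtained from inequalities on $k$ nodes by extending their coefficients to $V$, in every way that respects the triangle inequality, and keeping the right-hand side. This follows the node lifting of Naddef and Rinaldi \cite{NR}.

\begin{lemma}\label{lem:lifted}
A point $\bm x\in\pasep n$ lies in $P^{n,k}$ if and only if $\bm a^T\bm x\ge\ATSP(\bm a,W)$ for every pq-metric $\bm a$ on $V$ and every set $W$ of $k$ nodes.
\end{lemma}
\begin{proof}
These inequalities are $k$-lifted, so they are necessary. Conversely, suppose that $\bm x$ satisfies them. Consider any $k$-lifted inequality with coefficients $\bm a$ and right-hand side $b$, and enlarge its terminal set $W$ to $k$ nodes. No cycle has negative $\bm a$-cost, since we could add it to a tour arbitrarily often. So there are node potentials $\pi$ with $a'_{ij}:=a_{ij}+\pi_i-\pi_j\ge0$, and $\bm a'$ agrees with $\bm a$ on circulations. Let $\bar{\bm a}\le\bm a'$ be the vector of shortest-path distances for $\bm a'$. An optimal tour of $W$ for $\bar{\bm a}$ expands into a closed walk through $W$ whose $\bm a$-cost is $\ATSP(\bar{\bm a},W)$. Thus $\bm a^T\bm x\ge\bar{\bm a}^T\bm x\ge\ATSP(\bar{\bm a},W)\ge b$.
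\end{proof}

\begin{definition}[Symmetric inequalities]
The inequality $\bm a^T\bm x\ge b$ is \textbf{symmetric} if all tours satisfy it and $a_{ij}=a_{ji}$ for all $(i,j)\in A$.
\end{definition}

These are the valid inequalities of the symmetric TSP polytope, with $x_{ij}+x_{ji}$ in place of each edge variable. They include all comb, clique tree, and path inequalities. Given \eqref{eq:degree}, they also include \eqref{eq:sec}, in the form $\bm x(\delta(S))+\bm x(\delta(V\setminus S))\ge2$.

\begin{definition}[Rounding]
Let $Q\subseteq\mathbb R^A$ be convex and let $q\ge2$ be an integer. The set $\CG_q(Q)$ consists of the points of $Q$ that satisfy $\bm a^T\bm x\ge b$ whenever $\bm a$ and $b$ are integral and $\bm a^T\bm x\ge b-1+1/q$ holds on $Q$.
\end{definition}

The set $\CG_q(Q)$ is convex and contains the integer points of $Q$. A \emph{mod-$q$ cut} \cite{CFL} is obtained by combining integral inequalities with multipliers in $\{0,1/q,\dots,(q-1)/q\}$, so that the left-hand side is integral, and rounding the right-hand side. The rounding gains at most $1-1/q$. Hence $\CG_q(Q)$ satisfies every mod-$q'$ cut with $q'\le q$, derived from any integral system that is valid for $Q$.

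\section{An instance that resists the cuts}\label{sec:lower}

Until Theorem~\ref{thm:lower}, let $n\ge8$ with $n\equiv2\pmod6$. Let $V=\{0,\dots,n-1\}$, with node labels read modulo $n$. For $i\ne j$, define
\begin{equation}\label{eq:cost}
c_{ij}:=\text{the least integer }d\ge2\text{ with }d\equiv j-i\pmod n.
\end{equation}
This is a pq-metric, because $c_{ik}+c_{kj}$ is at least $2$ and is congruent to $j-i$. Let $\bm e_i$ and $\bm f_i$ be the unit vectors of the arcs $(i,i+2)$ and $(i,i+3)$, and put
\[
\bm y:=\sum_{i\in V}\bm e_i,\qquad \bm z:=\sum_{i\in V}\bm f_i,\qquad \bm x_\eta:=(1-\eta)\bm y+\eta\bm z\quad(0\le\eta\le1).
\]
The vector $\bm y$ consists of two cycles, one on the even nodes and one on the odd nodes. The vector $\bm z$ is a tour, since $3$ does not divide $n$. Every $\bm x_\eta$ satisfies \eqref{eq:degree}.

\begin{lemma}\label{lem:ratio}
We have $\ATSP(\bm c)=3n$ and $\bm c^T\bm x_\eta=(2+\eta)n$. The ratio of these values is at least $\frac32-\frac34\eta$.
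\end{lemma}
\begin{proof}
The cost of a tour is a multiple of $n$ and is at least $2n$. Equality would force the tour to be $\bm y$, which is disconnected. So $\bm z$, of cost $3n$, is optimal. Finally, $\bm c^T\bm y=2n$ and $\frac3{2+\eta}=\frac32-\frac{3\eta}{4+2\eta}$.
\end{proof}

It remains to show that the cuts keep $\bm x_\eta$ for a small $\eta$.

\subsection{Lifted inequalities}

The two cycles of $\bm y$ can be merged at no cost if any one node is left out. In this sense the instance is a metric analogue of the hypohamiltonian digraphs that Gr\"otschel and Wakabayashi \cite{GW} used to construct facets. For $v\in V$, let
\[
\bm d_v:=\bm f_{v-2}+\bm f_{v-1}-\bm e_{v-2}-\bm e_{v-1}-\bm e_v .
\]
Then $\bm y+\bm d_v$ is the cycle
\[
v-2\;\to\;v+1\to v+3\to\dots\to v-1\;\to\;v+2\to v+4\to\dots\to v-2,
\]
which costs $2n$ and visits every node except $v$. In particular, $\bm d_v$ is a circulation. We now balance many of these cycles against a single closed walk that visits their missing nodes twice.

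\begin{lemma}\label{lem:walks}
Let $4\le m\le n-2$ and $L:=\lceil m/3\rceil$. Then $\bm x_{1/(L+1)}\in P^{n,n-m}$.
\end{lemma}
\begin{proof}
Let $W$ be a set of at most $n-m$ terminals. Choose $L\ge2$ nodes outside $W$ whose labels in $\{0,\dots,n-1\}$ are congruent modulo $3$, and call this set $M$. Two labels in $M$ differ by one of $3,6,\dots,n-2$, so no two nodes of $M$ are cyclically consecutive. The arcs $\bm f_{v-2},\bm f_{v-1}$ for $v\in M$ are therefore distinct, and
\[
\bm z':=\bm z-\sum_{v\in M}\bm d_v
\]
is a non-negative integer circulation. For each node $i$, it contains $\bm f_i$ or $\bm e_i$.

We check that its support is connected. Let $v<v'$ be the two smallest labels in $M$. None of the arcs $\bm f_v,\bm f_{v+1},\dots,\bm f_{v'-3}$ has been removed, and the arcs $\bm e_v$ and $\bm e_{v'-2}$ have been added. Thus $\bm z'$ contains the paths
\[
v\to v+3\to\dots\to v',\qquad v+1\to v+4\to\dots\to v'-2\to v',\qquad v\to v+2,
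\]
where the first two are single arcs if $v'=v+3$. So $v$, $v+1$, and $v+2$ lie in one component. From any node we can follow arcs of $\bm z'$ around the circle in steps of $2$ or $3$, and such steps cannot jump over three consecutive nodes. Hence every node lies in that component, and $\bm z'$ is a closed walk through all of $V$.

Now
\begin{equation}\label{eq:identity}
(L+1)\,\bm x_{1/(L+1)}=L\bm y+\bm z=\bm z'+\sum_{v\in M}(\bm y+\bm d_v).
\end{equation}
Each of the $L+1$ closed walks on the right visits all of $W$. So $\bm x_{1/(L+1)}$ satisfies every $(n-m)$-lifted inequality, and these include \eqref{eq:sec}.
\end{proof}

\begin{example}
For $n=8$ and $M=\{2,5\}$, identity \eqref{eq:identity} writes $\bm x_{1/3}$ as the average of the closed walks
\[
(0,3,5,7,1,4,6),\qquad(0,2,4,7,1,3,6),\qquad(0,2,4,6,1,3,5,7,2,5),
\]
which cost $16$, $16$, and $24$. The first misses node $2$, the second misses node $5$, and the third visits both twice.
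\end{example}

\subsection{Symmetric inequalities and rounding}

The two cycles of $\bm y$ can also be merged by reversing one of them, and a symmetric inequality does not see the reversal.

\begin{lemma}\label{lem:sym}
If $2/n\le\eta\le1$, then $\bm x_\eta$ satisfies every symmetric inequality.
\end{lemma}
\begin{proof}
Let $\bm a^T\bm x\ge b$ be symmetric, and let $i\in V$. The arcs $(i,i+2)$ and $(i+3,i+5)$ lie on different cycles of $\bm y$. Ignore directions, delete these two arcs, and add the edges $\{i,i+3\}$ and $\{i+2,i+5\}$. The result is a Hamiltonian cycle, which we can orient to obtain a tour. Hence
\[
\bm a^T(\bm y-\bm e_i-\bm e_{i+3}+\bm f_i+\bm f_{i+2})\ge b.
\]
The average over all $i$ is $\bm a^T\bm x_{2/n}\ge b$. The inequality also holds at the tour $\bm x_1=\bm z$, and so on the segment between these two points.
\end{proof}

For rounding, we follow a point along this segment as the cuts push it towards $\bm z$. Tracking a point in this way is a standard device for bounding Chv\'atal ranks \cite{CCH}.

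\begin{lemma}\label{lem:round}
Let $Q$ be a convex set containing $\bm z$ and $\bm x_\eta$, and let $q\eta\le1$. Then $\bm x_{q\eta}\in\CG_q(Q)$.
\end{lemma}
\begin{proof}
By convexity, $\bm x_{q\eta}\in Q$. Let $\bm a$ and $b$ be integral with $\bm a^T\bm x\ge b-1+1/q$ on $Q$, and consider the affine function $\sigma(\theta):=\bm a^T\bm x_\theta-b$. Both $\sigma(0)$ and $\sigma(1)$ are integers, and $\sigma(1)\ge0$ because $\bm z\in Q$. If $\sigma(0)\ge0$, then $\sigma(q\eta)\ge0$. Otherwise $D:=-\sigma(0)\ge1$, and
\[
\sigma(\eta)-\sigma(0)\ge D-1+\frac1q\ge\frac Dq .
\]
Thus $\sigma(q\eta)=\sigma(0)+q\,(\sigma(\eta)-\sigma(0))\ge0$.
\end{proof}

\subsection{Lower bounds on the integrality gap}

\begin{thm}\label{thm:all}
Let $n\equiv2\pmod6$, $1\le m\le n-2$, and $q\ge2$. Let $Q_0$ be the set of points of $P^{n,n-m}$ that satisfy all symmetric inequalities, and let $Q_{r+1}:=\CG_q(Q_r)$. For every $r\ge0$,
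\[
\alpha(Q_r)\ge\frac32-\frac{3q^r}m .
\]
\end{thm}
\begin{proof}
A gap is at least $1$, so we may assume $m>6q^r$. Put $L=\lceil m/3\rceil$ and $\eta=1/(L+1)\le3/m$. Since $L\le(n-2)/3$, we have $\eta\ge2/n$. Lemmas~\ref{lem:walks} and~\ref{lem:sym} give $\bm x_\eta\in Q_0$. As $q^r\eta\le1$, we can apply Lemma~\ref{lem:round} $r$ times and obtain $\bm x_{q^r\eta}\in Q_r$. Lemma~\ref{lem:ratio} gives the bound.
\end{proof}

For the lifted inequalities alone, no congruence condition is needed.

\begin{thm}\label{thm:lower}
For all $n$ and all $1\le m\le n-2$, we have $\alpha_{n,n-m}\ge\frac32-\frac4m$.
\end{thm}
\begin{proof}
We may assume $m\ge9$. Choose $n_0\equiv2\pmod6$ with $n-5\le n_0\le n$, and put $m_0:=m-(n-n_0)\ge m-5$. Then $k:=n-m=n_0-m_0$. Lemma~\ref{lem:walks} gives a point $\bm x_\eta\in P^{n_0,k}$ with $\eta\le3/(m_0+3)\le3/(m-2)$.

Replace node $0$ by $n-n_0+1$ copies, which inherit its costs and are at cost zero from one another. This is a pq-metric on $n$ nodes, and its tours cost at least $3n_0$. Arrange the copies in a directed path, and map each vector $\bm x$ on the old arcs to a vector $\Phi(\bm x)$ as follows. Arcs into $0$ now enter the first copy, arcs out of $0$ leave the last copy, and each arc of the path receives the value $\bm x(\delta(\{0\}))$.

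The map $\Phi$ is linear and preserves costs and the equations \eqref{eq:degree}. It sends closed walks to closed walks, and a visit to $0$ becomes a visit to all copies. So if $\bm a^T\bm x\ge b$ is $k$-lifted on $n$ nodes, then $\bm a^T\Phi(\bm x)\ge b$ is $k$-lifted on $n_0$ nodes. Hence $\Phi(\bm x_\eta)\in P^{n,k}$, and Lemma~\ref{lem:ratio} gives
$\alpha_{n,k}\ge\frac32-\frac9{4(m-2)}\ge\frac32-\frac4m$.
\end{proof}

\begin{remark}
The formulas for $\bm c$ and $\bm x_{2/n}$ make sense for every even $n\ge4$. For $n=4$ and $n=6$, the ratio $3n/(2n+2)$ equals $6/5$ and $9/7$. These gaps, and the entries of $\bm x_{2/n}$, agree with those tabulated in \cite{VBGGM} for the fractional orbit of $\pasep4$ and for the second-ranked orbit of $\pasep6$.
\end{remark}

\begin{remark}
In \cite{VBGGM}, ATSP instances are passed to Concorde through the transformation of Jonker and Volgenant \cite{JV}. Each node $v$ becomes an edge $v^-v^+$ of value $1$, and each arc $(u,v)$ becomes an edge $u^+v^-$. Theorem~\ref{thm:all} also covers the combs and local cuts of this symmetric instance. Indeed, its subtour constraint for $\{u^+:u\in X\}\cup\{v^-:v\in Y\}$ reads
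\[
\sum_{u\in X,\;v\in Y\setminus\{u\}}x_{uv}\le|X\cup Y|-1,
\]
which is valid for $\pasep n$. Combs are mod-$2$ cuts of the symmetric formulation \cite{CFL}, so they hold on $Q_1$. A local cut with $k$ parts becomes $k$-lifted once the value of each edge $v^-v^+$ is written as $\bm x(\delta(\{v\}))$.
\end{remark}

\section{A matching upper bound}\label{sec:upper}

For a pq-metric $\bm c$, let
\[
\lambda_m(\bm c):=\max_{|W|=n-m}\ATSP(\bm c,W).
\]
By Lemma~\ref{lem:lifted}, every point of $P^{n,n-m}$ costs at least $\lambda_m(\bm c)$. The costs \eqref{eq:cost} have $\lambda_1(\bm c)=2n$ and $\ATSP(\bm c)=3n$. We now show that no instance does asymptotically worse, as long as $m=o(n)$.

\begin{thm}\label{thm:delete}
For every pq-metric $\bm c$ on $n$ nodes and every $1\le m<n/2$,
\[
\ATSP(\bm c)\le\left(\frac32+5\sqrt{\frac mn}\right)\lambda_m(\bm c).
\]
\end{thm}

The proof considers a cheap path with many nodes. If moving backwards along it is cheap, we close it into a cycle and attach the cycle to a tour of the other nodes. If moving backwards is expensive, the tours that omit $m$ nodes must follow the path in nearly the same order, and we can splice two of them.

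For the next two lemmas, assume $\lambda_m(\bm c)=1$. We write $c(u,v)$ for $c_{uv}$ and $c(T)$ for the cost of a walk $T$. Let $t\ge2$ be an integer such that $J:=3t$ satisfies $J(m+1)<n-m$. Take an optimal tour of any $n-m$ nodes. By averaging, it has a subpath $P$ with $J(m+1)$ arcs and cost
\begin{equation}\label{eq:beta}
\beta:=c(P)\le\frac{J(m+1)}{n-m}.
\end{equation}
Let $w_0,w_1,\dots,w_J$ be every $(m+1)$-th node of $P$, starting with the first. We call these nodes \emph{checkpoints}. Let $B_j$ be the set of the $m$ nodes of $P$ strictly between $w_{j-1}$ and $w_j$. A walk from $w_b$ to $w_a$ with $a<b$ is called \emph{backward}. Every backward walk costs at least
\[
\gamma:=\min_{0\le a<b\le J}c(w_b,w_a).
\]

\begin{lemma}\label{lem:cheap}
$\ATSP(\bm c)\le1+\gamma+\beta$.
\end{lemma}
\begin{proof}
Let $a<b$ attain $\gamma$. The part of $P$ from $w_a$ to $w_b$, together with the arc $(w_b,w_a)$, is a cycle through $B_b$ of cost at most $\beta+\gamma$. An optimal tour of $V\setminus B_b$ costs at most $1$ and meets this cycle at $w_b$. Their sum is a closed walk through $V$.
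\end{proof}

\begin{lemma}\label{lem:splice}
If $\gamma>\frac{1+\beta}2$ and $\gamma>\frac t{2t-1}$, then $\ATSP(\bm c)\le2-\gamma+2\beta$.
\end{lemma}
\begin{proof}
Let $I:=\{2,5,8,\dots,J-1\}$, so that $|I|=t$. For $j\in I$, let $T_j$ be an optimal tour of $V\setminus B_j$. It visits all checkpoints and costs at most $1$.

\emph{Step 1: the order of the checkpoints.}
Cut $T_j$ at the checkpoints into $J+1$ paths, which we call \emph{legs}. Since $\gamma>1/2$, at most one leg is backward. Therefore $T_j$ visits the checkpoints in the cyclic order $w_0,w_1,\dots,w_J$. For $1\le s\le J$, let $T_j^s$ be the leg from $w_{s-1}$ to $w_s$, and let $T_j^0$ be the leg from $w_J$ to $w_0$. The leg $T_j^0$ is backward, so
\begin{equation}\label{eq:forward}
\sum_{s=1}^Jc(T_j^s)\le1-\gamma .
\end{equation}
Let $\ell_j:=c(T_j^j)$, and let $U_j$ be the set of interior nodes of $T_j^j$.

\emph{Step 2: where a node can be visited.}
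Let $i,j\in I$ be distinct. Suppose that $v$ is an interior node of the leg $T_j^s$ and also lies on a path $F$ from $w_{i-1}$ to $w_i$. We claim:
\begin{enumerate}
\item[(a)] if $c(F)\le\beta$, then $s\in\{i-1,i,i+1\}$;
\item[(b)] if $c(F)\le\ell_j$, then $s\in\{i-1,i,i+1,j\}$.
\end{enumerate}
Exchange the parts of $F$ and $T_j^s$ that come after $v$. If $s=0$, we obtain walks from $w_J$ to $w_i$ and from $w_{i-1}$ to $w_0$. Both are backward, because $2\le i\le J-1$. Hence
\[
c(F)+c(T_j^0)\ge2\gamma>1+\beta .
\]
Since $\ell_j+c(T_j^0)\le1$, this is impossible in both cases. If $s\ge1$ and $|s-i|\ge2$, we obtain walks from $w_{s-1}$ to $w_i$ and from $w_{i-1}$ to $w_s$. One of them is backward, so
\[
c(F)+c(T_j^s)\ge\gamma>1-\gamma+\beta .
\]
This contradicts \eqref{eq:forward} in case (a), and also in case (b) unless $s=j$. The claim follows.

Apply (a) with $F$ a subpath of $P$. For distinct $i,j\in I$, it shows that $T_j$ visits $B_i$ within its legs $i-1$, $i$, and $i+1$. As $|i-j|\ge3$, we get $U_j\cap B_i=\emptyset$. Thus every node of $U_j$ lies on all the tours $T_i$, $i\in I$.

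\emph{Step 3: the choice of two tours.}
Let $p,p'\in I$ be distinct indices for which $\ell_p\le\ell_{p'}$ are the two smallest values of $\ell_j$. We claim that $U_p\cap U_{p'}=\emptyset$.

Suppose that $v$ lies in both sets, and let $j\in I\setminus\{p,p'\}$. Apply (b) once with $F=T_p^p$ and once with $F=T_{p'}^{p'}$. The index of the leg of $T_j$ containing $v$ then belongs to
\[
\{p-1,p,p+1,j\}\cap\{p'-1,p',p'+1,j\}=\{j\}.
\]
So $v\in U_j$ for every $j\in I$. For consecutive indices $j<j'$ of $I$, follow $T_{j'}^{j'}$ up to $v$ and continue along $T_j^j$. This is a backward walk from $w_{j'-1}$ to $w_j$. These $t-1$ walks use each part of each leg $T_j^j$ at most once. By \eqref{eq:forward},
\[
(t-1)\gamma\le\sum_{j\in I}\ell_j\le t(1-\gamma),
\]
which contradicts $\gamma>t/(2t-1)$.

\emph{Step 4: splicing.}
Let $S$ be the path formed by the legs $p-1$, $p$, and $p+1$ of $T_{p'}$. It contains $B_p$ by (a), and it contains $U_p$ by (b) and Step~3. Let $u$ and $u'$ be the first and the last node of $B_p\cup U_p$ along $S$. Each of them lies on $T_p^p$ or on the part of $P$ from $w_{p-1}$ to $w_p$. Hence $c(w_{p-1},u)$ and $c(u',w_p)$ are both at most $\ell_p+\beta$.

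In $T_p$, replace the leg $T_p^p$ by the arc $(w_{p-1},u)$, the part of $S$ from $u$ to $u'$, and the arc $(u',w_p)$. The resulting closed walk visits every node. Its cost is at most
\[
1-\ell_p+2(\ell_p+\beta)+c(S)\le1+\ell_{p'}+c(S)+2\beta\le2-\gamma+2\beta .
\]
The last inequality is \eqref{eq:forward} for $T_{p'}$, since $S$ does not contain the leg $T_{p'}^{p'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:delete}]
As $m<n/2$, two intersecting sets of $n-m$ nodes cover $V$, so $\ATSP(\bm c)\le2\lambda_m(\bm c)$. Put $\varepsilon:=\sqrt{m/n}$. We are done if $\lambda_m(\bm c)=0$ or $\varepsilon\ge1/10$. Otherwise, scale the costs so that $\lambda_m(\bm c)=1$, and let $t:=\lceil1/(5\varepsilon)\rceil$. Then $2\le t\le3/(10\varepsilon)$, and
\[
\frac{3t(m+1)}{n-m}\le\frac{6tm}{0.99\,n}<2\varepsilon<1,
\qquad
\frac t{2t-1}\le\frac12+\frac1{3t}<\frac12+2\varepsilon .
\]
So the path $P$ exists, and $\beta\le2\varepsilon$ by \eqref{eq:beta}. If $\gamma\le1/2+2\varepsilon$, Lemma~\ref{lem:cheap} gives $\ATSP(\bm c)\le3/2+4\varepsilon$. If $\gamma>1/2+2\varepsilon$, Lemma~\ref{lem:splice} applies and gives $\ATSP(\bm c)\le3/2+2\varepsilon$.
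\end{proof}

\begin{corollary}\label{cor:main}
For $1\le m<n/2$,
\[
\frac32-\frac4m\;\le\;\alpha_{n,n-m}\;\le\;\frac32+5\sqrt{\frac mn}.
\]
In particular, $\alpha_{n,n-m}\to3/2$ whenever $m\to\infty$ and $m/n\to0$.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. The upper bound follows from Theorem~\ref{thm:delete} and Lemma~\ref{lem:lifted}.
\end{proof}

\begin{remark}
The constant $3/2$ is due to asymmetry. If $\bm c$ is symmetric, take the cheapest subpath with $m$ arcs of an optimal tour of $n-m$ nodes, and traverse it in both directions. The argument of Lemma~\ref{lem:cheap} then gives $\ATSP(\bm c)\le\bigl(1+\frac{2m}{n-m}\bigr)\lambda_m(\bm c)$. On symmetric costs, the gap of $P^{n,n-m}$ therefore tends to $1$ when $m=o(n)$.
\end{remark}

\section{The integrality gap with symmetric inequalities alone}\label{sec:two}

We use the recursive construction of Charikar, Goemans, and Karloff \cite{CGK} and of Boyd and Elliott-Magwood \cite{BE}; see also \cite{KTV}. We take an odd branching number and close the construction with one extra node. The cost estimate in Lemma~\ref{lem:tower} is in essence theirs, and we prove it because our version differs in these details.

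Fix an odd integer $R\ge3$ and an integer $h\ge1$. A \emph{block} is a digraph with four ports: a left entry, a left exit, a right entry, and a right exit. A block of level $0$ is a single node, which carries all four ports. A block of level $\ell\ge1$ consists of blocks $D_1,\dots,D_R$ of level $\ell-1$ and, for each $1\le j<R$, two arcs of length $R^{\ell-1}$:
\begin{itemize}
\item the $j$-th \emph{forward} arc, from the left exit of $D_j$ to the left entry of $D_{j+1}$;
\item the $j$-th \emph{backward} arc, from the right exit of $D_{j+1}$ to the right entry of $D_j$.
\end{itemize}
The four unused ports become the ports of the new block. Its left entry is the left entry of $D_1$, and its left exit is the right exit of $D_1$. Its right entry is the right entry of $D_R$, and its right exit is the left exit of $D_R$.

The digraph $G$ consists of a block of level $h$ and a node $\omega$, with arcs of length $0$ from $\omega$ to both entries and from both exits to $\omega$. It has $n=R^h+1$ nodes, each with two entering and two leaving arcs. Every block meets the rest of $G$ in exactly four arcs, one at each port. Let $\bm c$ be the shortest-path pq-metric of $G$, and let $\bm x^*$ have value $1/2$ on the arcs of $G$ and $0$ elsewhere.

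\begin{lemma}\label{lem:decomp}
The point $\bm x^*$ lies in $\pasep n$ and satisfies every symmetric inequality.
\end{lemma}
\begin{proof}
Ignore directions. We show by induction that the arcs of a block split into two Hamiltonian paths of the block: an \emph{entry path} joining its two entries, and an \emph{exit path} joining its two exits. At level $0$, both are the single node.

At a higher level, take the entry path of $D_1$, the first backward arc, the exit path of $D_2$, the second forward arc, the entry path of $D_3$, and so on. Since $R$ is odd, this path runs from the left entry of $D_1$ to the right entry of $D_R$. What remains is the exit path of $D_1$, the first forward arc, the entry path of $D_2$, the second backward arc, and so on. This path runs from the right exit of $D_1$ to the left exit of $D_R$, which completes the induction.

Closing both paths through $\omega$ splits $G$ into two undirected Hamiltonian cycles. A symmetric vector $\bm a$ takes at $\bm x^*$ the average of its values on these cycles, so $\bm x^*$ satisfies every symmetric inequality. It also satisfies \eqref{eq:degree}, and hence \eqref{eq:sec}.
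\end{proof}

\begin{lemma}\label{lem:tower}
We have $\bm c^T\bm x^*\le hR^h$ and $\ATSP(\bm c)\ge(2h-1-12h/R)\,R^h$.
\end{lemma}
\begin{proof}
There are $R^{h-\ell}$ blocks of level $\ell$, and each adds $2(R-1)$ arcs of length $R^{\ell-1}$. This gives the first bound.

An optimal tour expands into a closed walk in $G$ that has the same cost and visits all nodes. For a block $D$, let $\phi(D)$ be the number of traversals of the arc at its left entry minus the number at its left exit. Let $o(D)\in\{0,1\}$ be the parity of $\phi(D)$, and let $\pi_\ell$ be the average of $o(D)$ over the blocks of level $\ell$.

Fix a block $D$ of level $\ell\ge1$. Let $N_j^+$ and $N_j^-$ count the traversals of its $j$-th forward and backward arc, and put $N_j:=N_j^++N_j^-$. Flow conservation on $D_1\cup\dots\cup D_j$ gives $N_j^+-N_j^-=\phi(D)$. So $N_j$ has the parity of $\phi(D)$, and every non-zero $N_j$ is at least $2-o(D)$. At most one $N_j$ is zero, since the blocks between two zeros would be cut off. Moreover, for $1<j<R$,
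\[
N_{j-1}-N_j=2(N_{j-1}^+-N_j^+)=2\phi(D_j).
\]
If $1<j<R$ and both $N_{j-1}$ and $N_j$ are non-zero, it follows that
\[
\frac{N_{j-1}+N_j}2=\min\{N_{j-1},N_j\}+|\phi(D_j)|\ge2-o(D)+o(D_j).
\]
This applies to all but at most four indices $j\in\{1,\dots,R\}$, and the right-hand side never exceeds $3$. Hence
\[
\sum_{j=1}^{R-1}N_j\ge\sum_{j=1}^R\bigl(2-o(D)+o(D_j)\bigr)-12 .
\]
Multiply by $R^{\ell-1}$ and sum over the blocks of level $\ell$. The arcs added at this level contribute at least $(2-\pi_\ell+\pi_{\ell-1}-12/R)R^h$ to the cost. The sum over $\ell=1,\dots,h$ telescopes, and $\pi_0-\pi_h\ge-1$.
\end{proof}

\begin{thm}\label{thm:two}
Let $R\ge3$ be odd, $h\ge1$, and $n=R^h+1$. The relaxation obtained by adding all symmetric inequalities to $\pasep n$ has integrality gap at least $2-1/h-12/R$. In particular, the supremum over $n$ of the gap with all comb inequalities is at least $2$.
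\end{thm}
\begin{proof}
Combine Lemmas~\ref{lem:decomp} and~\ref{lem:tower}, and let $h$ and $R$ tend to infinity.
\end{proof}

\section{Conclusions}\label{sec:final}

We have bounded what several families of cuts can achieve for the ATSP with the triangle inequality. Comb inequalities, and even all symmetric inequalities, leave the asymptotic lower bound of $2$ in place. The inequalities lifted from $n-m$ nodes bring the gap to $3/2+o(1)$ and no further, provided that $m\to\infty$ and $m=o(n)$. The circulant costs \eqref{eq:cost} give a simple test for any new class of cuts that aims to go below $3/2$.

Two questions remain open. The first concerns small $k$. For $k\le n/2$, Theorem~\ref{thm:lower} gives $\alpha_{n,k}\ge3/2-8/n$, but our upper bound does not apply, and we do not know whether some fixed $k$ keeps the gap below a constant smaller than $2$. The second concerns shrinking. Our lower bounds hold for the inequalities obtained by shrinking node sets, whereas the upper bound uses the larger family of Definition~\ref{def:lifted}. It would be interesting to know whether shrinking alone reaches $3/2$ in the same range.

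\end{document}
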